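\documentclass[11pt,oneside]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Default Ambiguity: How Many Solutions Can the \\ Clearing Problem Have?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider financial networks without default costs, in which $n$ banks are connected by debts and credit default swaps. The clearing problem of such a network can have many solutions, and a financial authority has to choose one of them. We ask how large this choice can be.

We first show that if some bank has positive funds, then the solutions have at most $2^n-3$ different sets of defaulting banks, and that this is attained for every $n\geq 2$. The previous lower and upper bounds were $2^{n/4}$ and $2^n$. We then count the nondegenerate solutions themselves; for almost all values of the funds, there are no other solutions. Our main result is that their maximum number is $(1-o(1))\cdot 3^n$, even if funds and weights are polynomially bounded integers. With unrestricted weights, the maximum number of solutions that are stable under the natural updating process is still $\Theta(3^n)$. On the other hand, if all swaps are sold by a single fully funded bank, then the maximum number of nondegenerate solutions is exactly $2^{n-1}-1$.
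\end{abstract}

\section{Introduction}

When a shock hits a financial system, the amount that a bank can pay depends on what the other banks pay. The \emph{clearing problem} asks for a consistent outcome: it has to specify which banks default, and what fraction of its obligations each of them meets.

If banks have positive funds, only owe each other fixed amounts, and lose nothing in the process of defaulting, then there is exactly one such outcome. This changes with credit default swaps (CDSs), which oblige one bank to pay another when a third bank fails. The same contracts may then be consistent with several outcomes, a situation known as \emph{default ambiguity}. Papp and Wattenhofer \cite{PW} showed that finding the best of these solutions is hard for many natural objectives.

In this paper, we study the size of the set that the authority is choosing from. The work of \cite{PW} calls two solutions \emph{essentially different} if they have different sets of defaulting banks, and it builds a system on $n$ banks with $2^{n/4}$ such solutions. The trivial upper bound is $2^n$. We begin by closing this gap: unless the system contains no funds at all, the exact maximum is $2^n-3$.

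However, the set of defaulting banks does not determine the payments, so this does not yet count the outcomes. A system can even have a continuum of solutions, but this requires a coincidence in the data. For almost all values of the funds, every solution is \emph{nondegenerate}, and in particular, it is isolated and survives small changes in the data. It is then natural to ask how many such solutions $n$ banks can have.

Our main result is that the answer is $(1-o(1))\cdot 3^n$. The upper bound is a standard root count. The contribution is the matching construction, where each bank can be solvent, in a mild default, or in a deep default, and all but an exponentially small fraction of the combinations are solutions. The usual gadget technique cannot give this. Independent gadgets of bounded size yield a base below $3$, and a single source bank that never defaults already costs a factor of $3$. Our network has no auxiliary banks; their role is played by three averages over the whole system.

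We then show that the base $3$ is not only due to unstable solutions. Even in a star-shaped network, $\Omega(3^n)$ solutions can be attractors of the process where banks repeatedly recompute their recovery rates, and $\Omega(2^n)$ of these can have the same defaulting banks. Finally, if all CDSs are sold by one bank that can always pay from its own funds, then the number of nondegenerate solutions is at most $2^{n-1}-1$, and this is tight. All our results concern systems without default costs.

\section{Related Work}

The clearing problem for debt networks goes back to Eisenberg and Noe \cite{EN}. We use the extension by Schuldenzucker, Seuken and Battiston \cite{SSB1,SSB2}, who added CDSs, identified default ambiguity, and proved that approximate clearing is PPAD-complete. Later work has studied exact solutions \cite{IKV1}, networks with a central CDS debtor \cite{IKV2}, decision problems about the solution space \cite{DHK}, and approximation thresholds \cite{DHK,Certik}. These results concern computation, where a constant factor in the number of banks is irrelevant. The closest work to ours is \cite{PW}; we are not aware of any later bounds on the maximum number of solutions.

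Similar extremal questions are classical in game theory. McKelvey and McLennan \cite{MM} found the maximum number of regular totally mixed Nash equilibria through a root count, and von Stengel \cite{vS} disproved the conjectured bound of $2^n-1$ equilibria for nondegenerate $n\times n$ games; see also \cite{ITS}. The bound that we apply to each fixed default set is the root count for squarefree polynomials, which \c{C}elik \textit{et al.} \cite{CIPZ} use for ecological models.

Two of our constructions borrow ideas from neural networks. A nondegenerate competitive threshold-linear network on $m$ neurons has at most $2^m-1$ fixed points, and uniform strong inhibition attains this \cite{CGM}. This is the mechanism behind Theorem \ref{th:central} and behind half of the solutions in Theorem \ref{th:sets}. Our stable solutions are obtained by repeatedly folding an interval, as in depth separation results \cite{MPCB,Tel}.

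\section{Model definition}

\subsection{Banks and contracts}\label{sec:banks}

A financial system has a set $B$ of $n$ banks, where bank $v$ owns \emph{funds} $e_v\geq 0$. Following \cite{PW}, the system is \emph{regular} if all funds are positive. The \emph{recovery rate} $r_v\in[0,1]$ is the fraction of its obligations that $v$ pays. Our formulas are simpler in terms of the \emph{shortfall} $x_v=1-r_v$.

A \emph{debt} of weight $\delta_{u,v}\geq 0$ requires $u$ to pay $\delta_{u,v}$ to $v$. A \emph{CDS} of weight $\delta^w_{u,v}\geq 0$ from $u$ to $v$ in reference to $w$ requires $u$ to pay $\delta^w_{u,v}x_w$ to $v$. As usual, the two or three banks in a contract must be distinct.

For example, let $u$, $w$ and $v$ have funds $9$, $2$ and $1$. Add debts of weight $6$ from $u$ to $w$ and from $w$ to $v$, and a CDS of weight $72$ from $u$ to $v$ in reference to $w$. It is consistent that everyone pays in full. However, if $r_w=\frac56$, then $u$ owes $18$ and can only pay half of this, which leaves $w$ with $5$ units and confirms $r_w=\frac56$. A third outcome is $r_u=\frac14$, $r_w=\frac7{12}$. The same banks default in the last two outcomes.

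\subsection{Assets and liabilities}

For $x\in[0,1]^B$, let $l_{u,v}(x)=\delta_{u,v}+\sum_w\delta_{u,v}^wx_w$. The \emph{liabilities} and \emph{assets} of $v$ are
\[ l_v(x)=\sum_u l_{v,u}(x), \qquad a_v(x)=e_v+\sum_u(1-x_u)\,l_{u,v}(x). \]
Note that neither of them depends on $x_v$. The \emph{update map} $f$ is given by $f_v(x)=0$ if $a_v(x)\geq l_v(x)$, and $f_v(x)=1-a_v(x)/l_v(x)$ otherwise. A \emph{solution} is a fixed point of $f$. Its \emph{default set} is its support $\{v: x_v>0\}$.

We mostly work with the \emph{balance} of a bank, which is the quadratic polynomial
\[ F_v(x)=a_v(x)-(1-x_v)\,l_v(x). \]
Every payment appears in two balances with opposite signs, so for all $x$ we have
\begin{equation}\label{eq:cons}
\sum_v F_v(x)=\sum_v e_v .
\end{equation}
In a solution, $F_v(x)$ is the \emph{equity} of $v$, i.e.\ the money it keeps, and
\begin{equation}\label{eq:comp}
F_v(x)=0 \ \text{ if } x_v>0, \qquad\quad F_v(x)\geq 0 \ \text{ if } x_v=0 .
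\end{equation}
Conversely, in a regular system, every $x\in[0,1]^B$ that satisfies \eqref{eq:comp} is a solution. Indeed, if $x_v>0$, then $(1-x_v)l_v=a_v>0$, so $l_v>a_v$ and $f_v(x)=x_v$; the case $x_v=0$ is immediate.

\section{Properties of the solution space}

\paragraph{Essentially different solutions.} We first determine the maximum number of default sets.

\begin{theorem}\label{th:sets}
Let $n\geq 2$. If some bank has positive funds, then a system on $n$ banks has at most $2^n-3$ pairwise essentially different solutions. There is a regular system with exactly this many.
\end{theorem}

\begin{proof}
By \eqref{eq:cons} and \eqref{eq:comp}, $B$ is not a default set. If $\{v\}$ is the default set of a solution $x$, then $f_v(0)=f_v(x)>0$, because $f_v$ does not depend on $x_v$. Hence $F_v(0)<0$, which by \eqref{eq:cons} cannot hold for all $v$. So at least one singleton is missing. Moreover, if $\emptyset$ is a default set, then all $n\geq2$ singletons are missing. In either case, three subsets of $B$ are not default sets.

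For the construction, take a hub $s$ and $m=n-1$ spokes, and let $\eta=1/(16m^2)$. Each spoke has funds $\eta$ and a debt of $1$ to $s$. The hub has funds $3m\eta$. To each spoke $v$, it has a debt of $1-2\eta$, and a CDS of weight $4$ in reference to each spoke $w\neq v$. The total funds are $4m\eta=1/(4m)$.

Fix a set $D$ of $k\geq1$ spokes and a number $\rho\in[\frac12,1]$. Let $x_s=1-\rho$, give the spokes outside $D$ shortfall $0$, and give the spokes in $D$ the shortfall
\[ \xi=\frac{1-\eta-\rho(1-2\eta)}{1+4\rho(k-1)}\in(0,1). \]
The balance of a spoke is $F_v=\eta+\rho\,(1-2\eta+4\sum_{w\neq v,s}x_w)-(1-x_v)$. This is $0$ for $v\in D$, and $(4\rho-1)\xi>0$ for the other spokes. By \eqref{eq:cons},
\[ F_s=\frac1{4m}-(m-k)(4\rho-1)\,\xi . \]
For $\rho=1$ we have $\xi\leq\eta$, and thus $F_s>0$. This is a solution with default set $D$. If $k<m$, then for $\rho=\frac12$ we have $\xi=1/(4k-2)$, and thus $F_s<0$. Hence $F_s=0$ for some $\rho\in(\frac12,1)$, which is a solution with default set $D\cup\{s\}$. Altogether, we get $(2^m-1)+(2^m-2)=2^n-3$ default sets.
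\end{proof}

\paragraph{Nondegenerate solutions.} We now turn to the solutions themselves. There can be infinitely many \cite{PW}, so as in game theory, we need to set aside the degenerate cases.

\begin{definition}
A solution $x$ with default set $D$ is \emph{nondegenerate} if $F_v(x)>0$ for all $v\notin D$, and the matrix $(\partial F_v/\partial x_u)_{u,v\in D}$ is invertible at $x$.
\end{definition}

By the implicit function theorem, a nondegenerate solution of a regular system persists, with the same default set, under small changes of the funds and weights.

\begin{lemma}\label{lem:generic}
Fix the contracts. For all fund vectors outside a set of measure zero, every solution is nondegenerate.
\end{lemma}

\begin{proof}
We have $F(x)=e+H(x)$, where $H$ does not depend on $e$. Fix $D\subseteq B$, and set $x_v=0$ outside $D$. By Sard's theorem, for almost every $e_D$, the Jacobian of $x_D\mapsto H_D(x)$ is invertible wherever $H_D(x)=-e_D$. These points then form a countable set. For each of them and each $v\notin D$, only one value of $e_v$ gives $F_v(x)=0$. The claim follows from Fubini's theorem and a union over $D$.
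\end{proof}

\paragraph{An upper bound.} We use the following theorem of Kushnirenko and Bernstein \cite{Kush,Bern}. If all exponent vectors of $d$ polynomials in $d$ variables lie in a lattice polytope $\Delta$, then the polynomials have at most $d!\,\mathrm{vol}(\Delta)$ isolated common zeros in $(\mathbb{C}\setminus\{0\})^d$.

\begin{theorem}\label{th:upper}
A set of $d$ banks is the default set of at most $2^d-d$ nondegenerate solutions. A system on $n$ banks has at most $3^n-(n+2)2^{n-1}+n$ nondegenerate solutions.
\end{theorem}

\begin{proof}
The first claim is clear for $d=0$. Otherwise, a nondegenerate solution with default set $D$ is a zero of the $d$ polynomials $F_D$ in the variables $x_D$. Its coordinates are nonzero, and since the Jacobian is invertible, it is isolated over $\mathbb{C}$. The polynomials have degree at most $2$ and contain no squares, so we can take $\Delta=\{z\in[0,1]^d:\sum_i z_i\leq2\}$. This is a simplex of side $2$ with $d$ unit corners removed, so $d!\,\mathrm{vol}(\Delta)=2^d-d$.

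For $D=B$, the Jacobian is singular by \eqref{eq:cons}. Summing $\binom nd(2^d-d)$ over $0\leq d<n$ gives the second claim.
\end{proof}

\section{Reaching the upper bound}

In this section, we show that Theorem \ref{th:upper} is asymptotically exact.

\begin{theorem}\label{th:main}
There is a constant $c<3$ such that for every sufficiently large $n$, some regular system on $n$ banks has at least $3^n-c^n$ nondegenerate solutions. Its funds and weights are integers of size $n^{O(1)}$.
\end{theorem}

Up to scaling, we would like bank $v$ to have the balance $(x_v-1)(x_v-2)$, since then every $x\in\{0,1,2\}^B$ would satisfy \eqref{eq:comp}. This is impossible for several reasons. A balance contains no squares, it is nondecreasing in the bank's own shortfall, and the balances have a constant sum.

Instead, we use heavy contracts to keep three weighted averages of $x$ almost fixed. The shortfall of a bank can then be read off from the shortfalls of the others, so lighter contracts can imitate a square. The balance of $v$ will behave like $x_v^2-\sigma_vx_v+p_v$, where the vectors $\sigma$ and $p$ are determined by six global parameters. For most ways of choosing $0$ or one of the two roots at each bank, the averages are nearly correct already, and a small change of these parameters makes them exact.

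\subsection{Tools and gadgets}

\paragraph{Perturbation.} We use a standard quantitative form of the inverse function theorem. All norms are Euclidean or the associated operator norms, and $\Phi'$ is the Jacobian of $\Phi$.

\begin{lemma}\label{lem:pert}
Let $\Phi$ be a smooth map from the closed ball of radius $\varrho$ around $z_0\in\R^m$ to $\R^m$, and let $A$ be a matrix with $\|A^{-1}\|\leq\omega$. Assume that $\|\Phi(z_0)\|\leq\varrho/(2\omega)$, and that $\|\Phi'-A\|\leq1/(2\omega)$ on the ball. Then $\Phi$ has a zero $z$ in the ball, and $\|\Phi'(z)^{-1}\|\leq2\omega$.
\end{lemma}

\begin{proof}
The map $z\mapsto z-A^{-1}\Phi(z)$ is $\frac12$-Lipschitz and moves $z_0$ by at most $\varrho/2$, so it has a fixed point in the ball. The last claim follows from $\|I-A^{-1}\Phi'\|\leq\frac12$.
\end{proof}

Consider a square system of polynomials of degree at most $2$. We call a zero \emph{tame} if the number of unknowns, the coefficients, the norm of the zero and the norm of the inverse Jacobian there are all bounded by $n^{O(1)}$. The Jacobian of such a system is $n^{O(1)}$-Lipschitz. Hence Lemma \ref{lem:pert}, with $A$ the Jacobian at the zero, gives the following.
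\begin{itemize}
\item[$(\ast)$] For any prescribed inverse polynomial distance, a sufficiently small inverse polynomial change of the coefficients leaves a tame zero within that distance of the original tame zero.
\end{itemize}
The exponents in $(\ast)$ only depend on the exponents in its assumptions. They will all be absolute constants below.

\paragraph{Mutual CDSs.} Suppose that $u$ and $v$ sell each other a CDS of the same weight $\gamma$ in reference to $w$. The obligations cancel, but the payments do not: $v$ gains $\gamma x_w(x_v-x_u)$. For real numbers $\gamma_{u,v}^w=\gamma_{v,u}^w$, indexed by triples of distinct banks, we therefore define
\[ Q[\gamma]_v(x)=\sum_{u,w:\ u,v,w\text{ distinct}}\gamma_{u,v}^w\,x_w\,(x_v-x_u). \]
For small shortfalls, we can combine these terms with an almost arbitrary linear part. We write $\one$ for the all-ones vector.

\begin{lemma}\label{lem:real}
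Let $n\geq3$, and let $G(x)=\frac23\one+Mx+Q[\gamma](x)$. Assume that $\gamma\geq0$, that the columns of $M$ sum to zero, and that all diagonal entries of $M$ equal some $d>0$. Then for every $\epsilon>0$, there is a regular system whose balances satisfy
\[ \epsilon^{-1}F(\epsilon x)=G(x)+\epsilon E(x), \]
where $E$ is a quadratic map that does not depend on $\epsilon$. If the entries of $M$ and $\gamma$ are bounded by $n^{O(1)}$, then so are the coefficients of $E$, and for $\epsilon\leq1$ the funds and weights are at most $n^{O(1)}/\epsilon$.
\end{lemma}

\begin{proof}
Let $e_v=\frac23\epsilon$, and let $\delta_{u,v}=\frac d{n-1}$ for all $u\neq v$. The debts contribute $d\,x_v-\frac d{n-1}\sum_{w\neq v}x_w$ to $F_v$.

For a fixed $w$, the numbers $b_v^w=M_{vw}+\frac d{n-1}$ with $v\neq w$ sum to zero. Hence the numbers $\beta_{u,v}^w=\max(0,\,b_v^w-b_u^w)/(n-1)$ satisfy $\sum_{u\neq v,w}(\beta^w_{u,v}-\beta^w_{v,u})=b_v^w$. Let $\delta_{u,v}^w=\beta_{u,v}^w+\gamma_{u,v}^w/\epsilon$. The CDSs then contribute
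\[ \sum_{w\neq v}b_v^wx_w+\epsilon^{-1}Q[\gamma]_v(x)+E_v(x), \qquad\text{where}\quad E_v(x)=\sum_{u,w}x_w\big(\beta^w_{v,u}x_v-\beta^w_{u,v}x_u\big). \]
Altogether, $F(x)=\frac23\epsilon\one+Mx+\epsilon^{-1}Q[\gamma](x)+E(x)$. Since $Q[\gamma]$ and $E$ are homogeneous of degree $2$, the claims follow.
\end{proof}

\paragraph{Banks on a circle.} Let $B=\{1,\dots,n\}$ with $n\geq3$, and place bank $v$ at the angle $\theta_v=2\pi v/n$. From now on, products and squares of vectors are taken coordinatewise, and $\bar x$ is the average of the coordinates of $x$. Define
\[ P_0x=\bar x\,\one, \qquad\quad (P_1x)_v=\frac2n\sum_w\cos(\theta_v-\theta_w)\,x_w . \]
These are the orthogonal projections to the span of $\one$ and to the span of the vectors $(\cos\theta_v)_v$ and $(\sin\theta_v)_v$. The two spans are orthogonal, and we denote their $3$-dimensional sum by $W$. Finally, let
\[ K=P_0-\tfrac12P_1, \qquad\text{that is,}\qquad K_{vw}=\frac{1-\cos(\theta_v-\theta_w)}n . \]
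The matrix $K$ is symmetric, has image $W$, and satisfies $K\one=\one$. Its diagonal is zero, and all its other entries are at least $8/n^3$. Thus it has low rank, while also respecting the ban on self-reference.

\begin{lemma}\label{lem:id}
\begin{itemize}
\item[(a)] If $\gamma_{u,v}^w=K_{uw}K_{vw}$, then $Q[\gamma](x)=(I-K)(x\cdot Kx)$.
\item[(b)] If $R$ is symmetric, $R\one=0$ and $\gamma_{u,v}^w=R_{uv}$, then $Q[\gamma](x)=Rx^2-n\bar x\,Rx$.
\end{itemize}
\end{lemma}

\begin{proof}
In (a), the summand $K_{uw}K_{vw}x_w(x_v-x_u)$ vanishes whenever two of $u,v,w$ coincide, so we may sum over all $u$ and $w$. Summing over $u$ first gives $\sum_wK_{vw}x_w\,(x_v-(Kx)_w)$, as claimed. In (b), summing over $w$ first gives
\[ \sum_uR_{uv}\,(n\bar x-x_u-x_v)(x_v-x_u)=\sum_uR_{uv}\,\big(n\bar x\,(x_v-x_u)-x_v^2+x_u^2\big), \]
and the terms containing $x_v$ or $x_v^2$ vanish because $\sum_uR_{uv}=0$.
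\end{proof}

Part (b) provides the squares that we need, but it may use negative weights. Adding a large multiple of (a) makes all weights positive.

\subsection{The construction}

For a parameter $\lambda\geq n^5$, let
\[ R=I-P_0+\lambda P_1, \qquad \gamma_{u,v}^w=\lambda^2K_{uw}K_{vw}+R_{uv}, \qquad M=-\lambda^2(I-K)+nR+\tfrac{n\lambda^2}2P_1 . \]
We have $\gamma_{u,v}^w\geq64\lambda^2/n^6-(1+2\lambda)/n>0$. The columns of $M$ sum to zero, and its diagonal entries are $-\lambda^2+(n-1+2\lambda)+\lambda^2>0$. Hence Lemma \ref{lem:real} applies. By Lemma \ref{lem:id}, the corresponding map is
\[ G(x)=\tfrac23\one+\lambda^2(I-K)\big(x\cdot(Kx-\one)\big)+Rx^2+n(1-\bar x)Rx+\tfrac{n\lambda^2}2P_1x . \]
We absorb the large terms into two vectors of $W$:
\begin{equation}\label{eq:sp}
\sigma=\lambda^2(\one-Kx), \qquad\quad p=\tfrac23\one+K(\sigma x)-P_0x^2+\lambda P_1x^2+nP_1\sigma .
\end{equation}
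Note that $\bar\sigma=\lambda^2(1-\bar x)$ and $P_1\sigma=\frac{\lambda^2}2P_1x$. Writing $t=1/\lambda$, we obtain
\begin{equation}\label{eq:G}
G(x)=x^2-\sigma x+p+n\bar\sigma\,\big(t^2(I-P_0)+tP_1\big)x .
\end{equation}

Now fix $D\subseteq B$, set $x_v=0$ outside $D$, and treat $(x_D,\sigma,p)\in\R^D\times W\times W$ as independent unknowns. Consider the following $|D|+6$ equations:
\begin{align}
\Big(x^2-\sigma x+p+n\bar\sigma\,\big(t^2(I-P_0)+tP_1\big)x\Big)_v&=0 \qquad (v\in D), \label{e1}\\
Kx-\one+t^2\sigma&=0, \label{e2}\\
P_0\big(x^2-\sigma x+p\big)-\tfrac23\one&=0, \label{e3}\\
P_1x^2-t\,P_1\big(p+\tfrac12\sigma x-n\sigma\big)&=0. \label{e4}
\end{align}
Here \eqref{e2}, \eqref{e3} and \eqref{e4} take values in spaces of dimension $3$, $1$ and $2$. For $t>0$, equation \eqref{e2} is the definition of $\sigma$ in \eqref{eq:sp}, while \eqref{e3} and \eqref{e4} are the projections of the definition of $p$ by $P_0$ and $P_1$. Given these, \eqref{e1} says that $G_D(x)=0$. The advantage of this form is that it also makes sense for $t=0$.

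\subsection{Three options for every bank}

We call $\tau\in\{0,1,2\}^B$ a \emph{type vector}, and associate with it the set $D=\{v:\tau_v\neq0\}$.

\begin{lemma}\label{lem:limit}
There is a constant $c_1>0$ such that the following holds for all but an $84\exp(-c_1n)$ fraction of the type vectors. For $t=0$, the system \eqref{e1}--\eqref{e4} has a tame zero with $|x_v-\tau_v|<\frac14$ and $|p_v-2|\leq\frac1{50}$ for all $v$.
\end{lemma}

\begin{proof}
Let $b_v=(1,\sqrt2\cos\theta_v,\sqrt2\sin\theta_v)$. The average of $b_v$ is $(1,0,0)$, and the average of $b_vb_v^{\top}$ is the identity matrix. We parametrize $W\times W$ by $z=(y,y')\in\R^3\times\R^3$, with
\[ \sigma_v=3+\langle y,b_v\rangle, \qquad\quad p_v=2+\langle y',b_v\rangle . \]
If $\|z\|\leq\frac1{100}$, then $|\sigma_v-3|$ and $|p_v-2|$ are at most $\frac1{50}$. Checking the signs at $\frac34,\frac54,\frac74,\frac94$ shows that $\xi^2-\sigma_v\xi+p_v$ then has one root in $(\frac34,\frac54)$ and one in $(\frac74,\frac94)$. Let $x_v=x_v(z)$ be $0$, the first root or the second root when $\tau_v$ is $0$, $1$ or $2$, respectively. This solves \eqref{e1}.

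Up to a fixed invertible linear change of coordinates, the remaining equations are $\Phi(z)=0$, where
\[ \Phi(z)=\frac1n\sum_v\Big(\,(x_v-1)\,b_v,\ \ x_v^2-\sigma_vx_v+p_v-\tfrac23,\ \ \sqrt2\,x_v^2\cos\theta_v,\ \ \sqrt2\,x_v^2\sin\theta_v\Big)\in\R^6 . \]
The two roots stay at least $\frac12$ apart. Hence on the ball $\|z\|\leq\frac1{100}$, every summand is bounded by an absolute constant, and so are its first and second derivatives. In particular, $\Phi'$ is $C$-Lipschitz there, for a constant $C$ that does not depend on $n$ or $\tau$.

Now choose $\tau$ uniformly at random. The roots have sum $\sigma_v$ and product $p_v$, so
\[ \mathbb{E}[x_v]=\frac{\sigma_v}3, \qquad \mathbb{E}[x_v^2-\sigma_vx_v+p_v]=\frac{p_v}3, \qquad \mathbb{E}[x_v^2]=\frac{\sigma_v^2-2p_v}3 . \]
It follows that $\mathbb{E}[\Phi(0)]=0$, and that $\mathbb{E}[\Phi'(0)]$ is the linear map
\[ A(y,y')=\tfrac13\big(y_1,\ y_2,\ y_3,\ y_1',\ 6y_2-2y_2',\ 6y_3-2y_3'\big). \]
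This map is invertible and does not depend on $n$. Let $\omega=\|A^{-1}\|$ and $\varrho=\min(\frac1{100},\frac1{4\omega C})$.

Each of the $42$ entries of $\Phi(0)$ and $\Phi'(0)$ is an average of $n$ independent, uniformly bounded random variables. By Hoeffding's inequality \cite{Hoef}, there is a constant $c_1>0$ such that with probability at least $1-84\exp(-c_1n)$, we have
\[ \|\Phi(0)\|\leq\frac\varrho{2\omega} \qquad\text{and}\qquad \|\Phi'(0)-A\|\leq\frac1{4\omega}. \]
In this case $\|\Phi'-A\|\leq1/(2\omega)$ on the ball of radius $\varrho$. Lemma \ref{lem:pert} then gives a zero $z$ of $\Phi$ in this ball, with $\|\Phi'(z)^{-1}\|\leq2\omega$.

It remains to bound the inverse Jacobian of the whole system. The derivative of \eqref{e1} with respect to $x_D$ is diagonal, and its entries $2x_v-\sigma_v$ have absolute value at least $\frac12$. In the coordinates above, the Schur complement of this block is $\Phi'(z)$. By the block inversion formula, the zero is tame.
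\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Call a type vector \emph{good} if it satisfies the conclusion of Lemma \ref{lem:limit}. For some $c<3$ and all large $n$, there are at least $3^n-c^n$ good type vectors. All bounds below are uniform in $\tau$, so one choice of the parameters works for all of them.

We first choose $\lambda$. Passing from $t=0$ to $t=1/\lambda$ changes the coefficients of \eqref{e1}--\eqref{e4} by at most $n^{O(1)}/\lambda$. Let $\lambda$ be a sufficiently large power of $n$. By $(\ast)$, the system then has a tame zero $(x_D,\sigma,p)$ with $|x_v-\tau_v|<\frac13$ for all $v$. Since $t>0$, this zero satisfies \eqref{eq:sp}, so $G_D(x)=0$. For $v\notin D$, equation \eqref{eq:G} gives $G_v(x)=p_v+O(nt)\geq\frac32$.

The derivative of \eqref{e2}--\eqref{e4} with respect to $(\sigma,p)$ is block triangular. Its diagonal blocks are the maps $t^2I$ and $P_0-tP_1$ on $W$, so it is invertible. Solving these equations for $(\sigma,p)$ and substituting into \eqref{e1} gives $G_D$. Hence the Jacobian of $G_D$ with respect to $x_D$ is the corresponding Schur complement, and its inverse is a submatrix of the inverse Jacobian of the whole system. Thus $x_D$ is a tame zero of $G_D$.

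Next, take the system of Lemma \ref{lem:real}, with $\epsilon$ a sufficiently small power of $1/n$. Round its funds and weights up to multiples of $1/N$, where $N$ is a still larger power of $n$. Let $F$ be the balance map after rounding. The coefficients of $\tilde G(x)=\epsilon^{-1}F(\epsilon x)$ then differ from those of $G$ by at most $n^{O(1)}(\epsilon+\frac1{\epsilon N})$. By $(\ast)$, and since $G$ is $n^{O(1)}$-Lipschitz near $x$, there is a point $\tilde x$ with support $D$ such that
\[ |\tilde x_v-\tau_v|<\tfrac12 \ \text{ for all } v, \qquad \tilde G_D(\tilde x)=0, \qquad \tilde G_v(\tilde x)\geq1 \ \text{ for } v\notin D, \]
and the Jacobian of $\tilde G_D$ with respect to $x_D$ is invertible at $\tilde x$.

The system is regular and $\epsilon\tilde x\in[0,1]^B$, so $\epsilon\tilde x$ is a nondegenerate solution. Rounding $\tilde x$ recovers $\tau$, so different good type vectors give different solutions. Finally, multiplying all funds and weights by $N$ makes them integers of size $n^{O(1)}$, and does not change the solutions.
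\end{proof}

\subsection{Different equities}

Banks ultimately care about their equity. If we allow real weights, then we can ensure that almost all of our solutions also differ in this respect. Since the total equity is constant, any two of them then put the interests of some banks against those of others.

\begin{corollary}
Among systems on $n$ banks that only have nondegenerate solutions, the maximum number of solutions and the maximum number of different equity vectors are both $(1-o(1))\cdot3^n$.
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{th:upper}. For the lower bound, take the solutions constructed above, and discard the at most $(n+2)2^{n-1}$ whose type vector has fewer than two zeros.

Suppose that two remaining solutions $x\neq x'$ have the same equities. By nondegeneracy, they have the same default set $D$. Choose $w\in D$ with $x_w\neq x_w'$ and two banks $u,v\notin D$, and increase $\delta_{u,v}^w$ slightly. This leaves $F_D$ unchanged, so $x$ and $x'$ are still solutions, but the equity of $v$ now differs between them. For a small enough increase, all the other solutions in our list persist, and different equity vectors remain different. After finitely many such steps, all equity vectors are different. We finish with a small change of the funds, using Lemma \ref{lem:generic}.
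\end{proof}

\section{Restricted financial networks}

We now ask whether the number of solutions becomes smaller if we restrict the network, or if we only count the solutions that the banks can approach by themselves.

\subsection{Stable solutions in star networks}

Call a bank \emph{fully funded} if its funds exceed the total weight of its outgoing contracts. A system is a \emph{star} if one fully funded bank, the hub, is the debtor or the creditor of every contract.

\begin{definition}
A solution $x$ is \emph{stable} if $a_v(x)\neq l_v(x)$ for all $v$, and the Jacobian $f'(x)$ has spectral radius less than $1$.
\end{definition}

The first condition makes $f$ smooth near $x$. The second ensures that iterating $f$ converges to $x$ from every nearby point. A stable solution with default set $D$ is nondegenerate: near $x$ we have $F_v=l_v\cdot(x_v-f_v)$ for $v\in D$ and $f_v=0$ for $v\notin D$, and $I-f'(x)$ is invertible.

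\begin{theorem}\label{th:stable}
For every $n\geq6$, there is a regular star on $n$ banks with at least $(3^{n-5}+1)/2$ stable solutions, and at least $2^{n-6}$ of these have the same default set.
\end{theorem}

By Theorem \ref{th:upper}, both numbers are optimal up to a constant factor, even among all systems. Unlike in Theorem \ref{th:main}, we do not bound the size of the weights.

\begin{proof}[Proof sketch]
We treat one shortfall as a free input, and build an affine function $\varphi$ of the shortfalls that changes sign many times as the input varies. Each new bank replaces every sign change by three. The bank is solvent in one of them, and in default in the other two. In the end, we let the input drift slowly in the direction given by the sign of $\varphi$. Every sign change from positive to negative then becomes a stable solution. The full proof is in Appendix \ref{app:stable}.
\end{proof}

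\subsection{A central CDS debtor}

In the stars above, the hub both buys and sells CDSs. If it only sells them, as in the setting of \cite{IKV2}, then the base of the exponential drops to $2$.

\begin{theorem}\label{th:central}
Let $n\geq2$. Among systems on $n$ banks where one fully funded bank is the debtor of every CDS, the maximum number of nondegenerate solutions is $2^{n-1}-1$.
\end{theorem}

\begin{proof}
The CDS debtor $s$ has $x_s=0$ in every solution, and $F$ is affine on this hyperplane. Hence each subset of $B\setminus\{s\}$ is the default set of at most one nondegenerate solution. As in Theorem \ref{th:sets}, the empty set and a singleton cannot both occur.

For the lower bound, take the system of Theorem \ref{th:sets} and make the hub fully funded. Each nonempty set of $k$ spokes is still a default set, and all other banks have positive equity. The corresponding Jacobian has $1$ on the diagonal and $4$ elsewhere. Its eigenvalues lie in $\{4k-3,-3\}$, so it is invertible.
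\end{proof}

Finally, we comment on a restriction that does not remove the ambiguity. It is stated in \cite{PW} that a regular system has a unique solution if no cycle of its dependency graph contains a red edge, i.e.\ an edge from the reference bank of an uncovered CDS to its creditor. This statement needs a stronger assumption. The example of Section \ref{sec:banks} is regular and has three solutions, although its only red edge ends at $v$, which has no outgoing edges. We leave the maximum number of solutions in this class open, as well as the best constant factor in Theorem \ref{th:stable}.

\appendix

\section{Details of the construction for stable solutions}\label{app:stable}

\subsection{Update rules of a star}

Consider $m$ nonnegative variables. An update rule for the variable $y_v$ is \emph{admissible} if it has the form
\[ y_v\leftarrow g_v(y)=\max\Big(0,\ \frac{N_v(y)}{L_v(y)}\Big), \]
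where $N_v$ and $L_v$ are affine functions of the other variables, and $L_v$ has nonnegative coefficients and a positive constant term. A fixed point of $g$ is \emph{attracting} if no numerator $N_v$ vanishes there, and $g'$ has spectral radius less than $1$.

\begin{lemma}\label{lem:star}
Given admissible rules for $m$ variables and finitely many attracting fixed points, there is a regular star on $m+1$ banks with a separate stable solution for each of these points. The default set of the solution is the support of the point.
\end{lemma}

\begin{proof}
By the implicit function theorem, attracting fixed points and their supports persist under small changes of the coefficients. So we may assume that every variable other than $y_v$ has a positive coefficient in $L_v$. For a small $\epsilon>0$, these coefficients and the constant term are then also positive in $L_v-\epsilon N_v$.

Create a bank for each variable, and a fully funded hub $s$. With a debt and CDSs from $v$ to $s$, we arrange that $l_v(x)=L_v(x/\epsilon)$. With positive funds at $v$ and CDSs from $s$ to $v$, we arrange that $a_v(x)=(L_v-\epsilon N_v)(x/\epsilon)$ whenever $x_s=0$. Then $f_s$ is identically zero, and on the hyperplane $x_s=0$ we have $f_v(\epsilon y)=\epsilon g_v(y)$. For small $\epsilon$, each of the given points $y$ therefore yields a solution $\epsilon y$. It has $a_v\neq l_v$ at every bank, and the eigenvalues of $f'$ are those of $g'(y)$ together with $0$.
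\end{proof}

\subsection{Tripling the sign changes}

A \emph{$k$-chain} has the variables $y_0,y_1,\dots,y_k$ and $z$. The \emph{input} $y_0$ has no rule. The other variables have admissible rules, and the rule of $z$ is
\[ z\leftarrow\max\Big(0,\ 2-\sum_{i=0}^k\mu_iy_i\Big), \qquad\text{with all } \mu_i>0 . \]
The chain also comes with an affine function $\varphi$ of its variables.

A \emph{crossing} is a point with $y_0>0$, $z>0$ and $\varphi=0$ that is fixed by all the rules, and has the following properties.
\begin{itemize}
\item[(i)] No numerator vanishes.
\item[(ii)] The Jacobian $J$ of the rules with respect to $(y_1,\dots,y_k,z)$ has spectral radius less than $1$.
\item[(iii)] By (i) and (ii), the nearby fixed points form a smooth curve parametrized by $y_0$. The derivative of $\varphi$ along this curve, called the \emph{slope}, is nonzero.
\end{itemize}
A crossing solves the square system that consists of the fixed point equations and $\varphi=0$. The Jacobian of this system is invertible, since $I-J$ is invertible and its Schur complement is the slope. Hence crossings persist under small changes of the rules, and they keep their support and the sign of their slope.

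\begin{lemma}\label{lem:chain}
For every $k\geq0$, there is a $k$-chain with a set of $3^k$ crossings, of which $(3^k+1)/2$ have negative slope. For $k\geq1$, exactly $2^{k-1}$ crossings in this set have both negative slope and only positive coordinates.
\end{lemma}

\begin{proof}
For $k=0$, let $\mu_0=1$ and $\varphi=1-y_0$. Then $y_0=z=1$ is a crossing of slope $-1$.

Now assume that we have a $k$-chain. For a large enough $b>0$, the function
\[ L=\varphi+b\,\Big(1+z+\sum_{i=0}^k\mu_iy_i\Big) \]
has positive coefficients and a positive constant term. We add a variable with the admissible rule $y_{k+1}\leftarrow\max(0,\varphi/L)$. For a small $\zeta>0$, we replace $\varphi$ by
\[ \hat\varphi=\varphi+\eta-(h+\eta+3\zeta)\,y_{k+1}, \qquad\text{where}\quad h=3b \quad\text{and}\quad \eta=2\zeta^2/h . \]

Around the $3^k$ crossings, choose disjoint arcs of their curves. We take them so short that $y_0,z>0$, properties (i) and (ii) hold, and $\varphi$ has nonzero derivative along each arc. On these arcs we have $z+\sum_{i\leq k}\mu_iy_i=2$, and thus $L=\varphi+h$. When $y_{k+1}$ follows its rule, we get
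\[ \hat\varphi=\begin{cases}\ \varphi+\eta & \text{if } \varphi\leq0,\\[4pt] \ \dfrac{(\varphi-\zeta)(\varphi-2\zeta)}{\varphi+h} & \text{if } \varphi\geq0.\end{cases} \]
If $\zeta$ is small enough, then $\varphi$ takes the values $-\eta$, $\zeta$ and $2\zeta$ on every arc. At these three points $\hat\varphi$ vanishes, and $d\hat\varphi/d\varphi$ is positive, negative and positive, respectively. The new numerator $\varphi$ is nonzero at all of them, and $y_{k+1}>0$ exactly at the last two. No rule depends on $y_{k+1}$ yet, so $J$ only gains the eigenvalue $0$.

Hence these $3^{k+1}$ points have all the properties of crossings, with $\mu_{k+1}=0$. They persist when we increase $\mu_{k+1}$ to a small positive value, and this gives a $(k+1)$-chain.

Each crossing is replaced by two crossings with the same sign of slope, and one with the opposite sign. Thus the negative slopes always outnumber the positive ones by one. Each crossing with only positive coordinates gives exactly two such crossings, one with each sign, and no other crossing gives any. This proves both counts.
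\end{proof}

\subsection{Proof of Theorem \ref{th:stable}}

Take the chain of Lemma \ref{lem:chain} with $k=n-5$. We add two variables $y'$ and $y''$, and the admissible rules
\[ y_0\leftarrow\frac{y'+y''}2, \qquad y'\leftarrow\frac{y_0+y''}2, \qquad y''\leftarrow\max\Big(0,\ \frac{y_0+y'}2+\nu\varphi\Big). \]
For any $\nu$, each crossing extends to a fixed point by setting $y'=y''=y_0$, and no numerator vanishes there.

For $\nu=0$, the Jacobian at this fixed point is block triangular. The block of $(y_0,y',y'')$ has the eigenvalues $1,-\frac12,-\frac12$, and the other block is $J$. So $1$ is a simple eigenvalue, and all other eigenvalues lie in the open unit disk. A left eigenvector for $1$ has the entry $\frac13$ at $y_0,y',y''$, and $0$ elsewhere. A right eigenvector has the entry $1$ at these three variables, and agrees with the tangent of the curve in (iii) elsewhere. The inner product of the two is $1$.

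Increasing $\nu$ adds $\nu$ times the gradient of $\varphi$ to the row of $y''$. By first-order perturbation of a simple eigenvalue, the eigenvalue $1$ becomes
\[ 1+\frac\nu3\cdot\text{slope}+O(\nu^2). \]
Hence for a small $\nu>0$, each of our crossings with negative slope gives an attracting fixed point. There are $(3^{n-5}+1)/2$ of these, and $2^{n-6}$ of them have full support. We have used $k+4=n-1$ variables, so Lemma \ref{lem:star} gives the required star on $n$ banks. \qed

\end{document}
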